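# Total Positivity of Multiparameter Negative Multinomial Distributions: The Lattice Problem of Karlin and Rinott and Sharp Lower Bounds

Claude

*Autonomous unpublished manuscript*

A positive function $q$ on $\mathbb N^n$ is multivariate totally positive of order 2 (MTP₂) if the ratio $R(k,l)=q(k\vee l)q(k\wedge l)/(q(k)q(l))$ is never below one. We study $R$ for a sum of $r$ independent negative multinomial vectors of index one, whose $r\times n$ parameter matrix $P$ has no zero row or column. Karlin and Rinott showed that the sum is MTP₂ if $P$ can be augmented to a nonsingular matrix carrying the orthant onto a lattice, and asked which matrices can. We prove that a matrix $P$ of rank $n$ can be so augmented exactly when every $2\times3$ submatrix and every positive $3\times2$ submatrix has a vanishing $2\times2$ minor. The first condition alone is necessary and sufficient for MTP₂ under all choices of the stopping probabilities. For fixed $P$, either $R$ has a polynomial lower bound or it decays exponentially along a ray, and the edges of a polytope decide which. For every $P$ and $i\ne j$, we show $R(k+e_i,k+e_j)\ge 2(|k|+3)/(3(|k|+2))$, a bound attained for each value of $|k|$. We also show $R(k,l)\ge2^{-|k-l|-1}$, where the base 2 is best possible.

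## 1. Introduction and Overview

Multivariate total positivity yields many correlation inequalities, and it is preserved by products and marginals. It is not preserved by convolution. For a given family of MTP₂ laws, one therefore wants to know which sums keep the property and by how much the others can miss it. We treat both questions for the family studied in Section 5 of Karlin and Rinott [7].

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A nonnegative function $f$ is MTP₂ (TP₂ for two variables) if

$$f(x\vee y)f(x\wedge y)\ge f(x)f(y).\tag{1.1}$$

A *lattice* will mean a subset of Euclidean space closed under $\vee$ and $\wedge$. We write $|x|=\sum|x_i|$, $z^k=\prod z_i^{k_i}$ with $0^0=1$, and $k!=\prod k_i!$. The unit vectors are $e_i$, and $\mathbb N=\{0,1,\dots\}$.

Throughout, $P=\|p_{\nu i}\|$ is a nonnegative $r\times n$ matrix with rows $p_1,\dots,p_r$ and with no zero row or column. When the *stopping probabilities* $p_{\nu0}=1-|p_\nu|$ are positive, the *multiparameter negative multinomial* density $q$ is defined by

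$$\sum_k q(k)s^k=\prod_{\nu=1}^r\frac{p_{\nu0}}{1-\langle p_\nu,s\rangle}.\tag{1.2}$$

Each factor generates an MTP₂ law. Repeated rows give summands of any positive integer index.

Let $t=(t_1,\dots,t_r)$ have independent standard exponential components, and put $Z=tP$. Expanding $E e^{\langle s,Z\rangle}$ gives the representation of [7, Theorem 5.1]:

$$q(k)=\Big(\prod_\nu p_{\nu0}\Big)\frac{M(k)}{k!},\qquad M(k)=E Z^k>0.\tag{1.3}$$

Since $(k\vee l)!\,(k\wedge l)!=k!\,l!$, we have

$$R(k,l):=\frac{q(k\vee l)q(k\wedge l)}{q(k)q(l)}=\frac{M(k\vee l)M(k\wedge l)}{M(k)M(l)}.\tag{1.4}$$

Call $P$ *augmentable* if real columns can be adjoined to it to form a nonsingular $r\times r$ matrix $\tilde P$ for which

$$L=\{t\tilde P:t\ge0\}\quad\text{is a lattice.}\tag{1.5}$$

Karlin and Rinott proved that $q$ is then MTP₂. They left open the characterization of the matrices $\tilde P$ satisfying (1.5) and of the augmentable matrices $P$ [7, after (5.10)]. They also showed that MTP₂ fails for

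$$P_0=\begin{pmatrix}1/2&0&1/3\\0&1/2&1/3\end{pmatrix}.\tag{1.6}$$

Veinott [14] later characterized polyhedral lattices by linear inequalities having at most one positive and one negative coefficient. This describes (1.5) in terms of $\tilde P^{-1}$, but does not say which $P$ can be augmented. We know of no earlier solution of that problem.

Sufficient conditions for a convolution to be MTP₂ include the addition of independent log-concave coordinates [7, Proposition 3.7]; see also Zartash and Robeva [15] and Madiman, Melbourne, and Roberto [9]. Röttger, Engelke, and Zwiernik [12] treat the addition of one common variable to all coordinates. Hierarchical sums are covered by Ellis [3] and, in the normal case, by the theorem on ultrametric matrices of Martínez, Michon, and San Martín [10].

Our characterizations use two conditions.

**(A)** Every $2\times3$ submatrix of $P$ has a vanishing $2\times2$ minor.

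**(B)** Every $3\times2$ submatrix of $P$ with all entries positive has a vanishing $2\times2$ minor.

The main results are the following.

(i) *A matrix $P$ of rank $n$ is augmentable if and only if it satisfies* (A) *and* (B).

(ii) *The density $q$ is MTP₂ under every positive rescaling of the rows of $P$ with row sums below one if and only if* (A) *holds.*

(iii) *Fix $P$. If every edge of the polytope*

$$D=\{s\ge0:\langle p_\nu,s\rangle\le1\text{ for all }\nu\}\tag{1.7}$$

*has a direction with at most two nonzero coordinates, then $R$ has a polynomial lower bound. Otherwise $R$ decays exponentially along some ray.*

(iv) *For every $P$, all $k,l$, and all $i\ne j$,*

$$R(k+e_i,k+e_j)\ge\frac23\cdot\frac{|k|+3}{|k|+2},\qquad R(k,l)\ge2^{-|k-l|-1}.\tag{1.8}$$

*The matrix $P_0$ attains the first bound for each value of $|k|$, and shows that the base 2 in the second cannot be reduced.*

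Thus, when the stopping probabilities are free, the pattern of minors in (1.6) is the only obstruction to MTP₂. Moreover, no choice of $n$, $r$, and $P$ violates the local MTP₂ inequality by more than (1.6) does. We do not characterize exact MTP₂ at a single fixed $P$ when both $r\ge3$ and $n\ge3$. There, (iii) decides the question only up to polynomial factors.

Section 2 derives a normal form under (A) and proves (i). Section 3 proves (iii). Section 4 proves (ii), settles the case of two rows, and shows that order 2 cannot be raised to order 3. Section 5 proves (iv).

## 2. Matrices That Carry the Orthant onto a Lattice

By a *normalization* we mean a permutation of the rows and columns, together with their multiplication by positive constants. This affects neither (A), nor (B), nor augmentability.

Condition (A) says that for any two rows $p,p'$, the ratio $p_i/p_i'\in[0,\infty]$ takes at most two values, indices with $p_i=p_i'=0$ being ignored.

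For $0<\gamma<1$, let $C_d(\gamma)$ be the $d\times d$ matrix with $\gamma$ below the diagonal and 1 elsewhere. The relation $w=uC_d(\gamma)$ is inverted by

$$(1-\gamma)u_1=w_1-\gamma w_d,\qquad(1-\gamma)u_j=w_j-w_{j-1}\quad(2\le j\le d).\tag{2.1}$$

**Definition 2.1.** A positive matrix with $d$ columns is a *loop* if its distinct rows are exactly the rows of some $C_d(\gamma)$. It is a *fan* if $d=2$ and it has three pairwise nonproportional rows.

**Lemma 2.1.** *Let $Q$ be a positive matrix satisfying* (A). *Suppose its $d$ columns are distinct, one row consists of ones, and every row has maximum one. Then $Q$ is a fan or, after a permutation of columns, a loop.*

*Proof.* The cases $d\le2$ are immediate, so let $d\ge3$. Comparison with the row of ones shows that each nonconstant row equals some $\gamma<1$ on a nonempty proper set $S$ of columns, and equals 1 elsewhere. Since the columns are distinct, at least two different partitions $\{S,S^c\}$ occur.

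Take rows $(\gamma,S)$ and $(\gamma',S')$ with different partitions. Their ratio has the values

$$\gamma,\quad\gamma/\gamma',\quad1,\quad1/\gamma'\qquad\text{on}\qquad S\setminus S',\quad S\cap S',\quad(S\cup S')^c,\quad S'\setminus S,$$

respectively. The middle two values lie strictly between the outer two. If both outer sets were nonempty, (A) would force $S'=S^c$, which is excluded. Hence $S$ and $S'$ are strictly nested. Both middle sets and one outer set are then nonempty, and (A) gives $\gamma=\gamma'$.

Two rows with the same partition can each be compared with a row having another partition. Thus all the $\gamma$'s agree. Also, $S$ and $S^c$ cannot both occur, since no nonempty proper set is nested with both.

The sets $S$ therefore form a chain. This chain separates the $d$ columns, so it has a member of each size $1,\dots,d-1$. ∎

**Proposition 2.1.** *If $P$ satisfies* (A), *it can be normalized to a block diagonal matrix. The columns of each block split into classes $I_1,\dots,I_d$, and its rows are of two kinds.*

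(a) *The full rows are positive on the block and constant on each class. Their values on the classes form a loop or a fan $Q$.*

(b) *The partial rows are indicators of subsets of single classes. Any two of these subsets are nested or disjoint.*

*Moreover, $P$ satisfies* (B) *if and only if no block has a fan.*

*Proof.* If the supports of two rows met without being nested, their ratio would take the values $0$, $\infty$, and a finite positive value. So supports are nested or disjoint, and the maximal supports define the blocks. If one support is strictly contained in another, (A) makes the two rows proportional on the smaller support.

In a given block, scale the columns so that one row of full support consists of ones. Then scale each row to have maximum one. Put two columns in the same class when all full rows agree on them. Lemma 2.1 gives (a).

A partial row is proportional, on its support, to every full row. It is therefore an indicator, and its support lies in one class. This gives (b).

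A fan violates (B). Conversely, a positive $3\times2$ submatrix lies in one block. If this block has a loop, then, with the two columns in a suitable order, each row of the submatrix is proportional to $(1,1)$ or $(\gamma,1)$. Two of the three rows are then proportional. ∎

The normal form gives a convenient way to compute $z=xP$ within a block. Put $W=x^{\rm full}Q\in\mathbb R^d$, where $x^{\rm full}$ consists of the components of $x$ indexed by full rows.

List the partial rows by decreasing size of support. For a partial row $\nu$ supported in $I_c$, define

$$V_\nu=V_\nu^-+x_\nu.\tag{2.2}$$

Here $V_\nu^-=V_\mu$ if $\mu$ is the last earlier partial row whose support contains that of $\nu$, and $V_\nu^-=W_c$ if there is no such row.

The partial rows containing a column $i\in I_c$ form a chain. Hence $z_i=V_\nu$ for the last of them, and $z_i=W_c$ if the chain is empty. If $P$ has rank $n$, its columns are distinct, and so

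$$\text{the }z_i\text{ are distinct coordinates of }(W,V).\tag{2.3}$$

**Theorem 2.1.** *A nonnegative $r\times n$ matrix $P$ of rank $n$ with no zero row is augmentable if and only if it satisfies* (A) *and* (B). *The added columns can then be chosen nonnegative. A nonnegative nonsingular matrix $\tilde P$ satisfies* (1.5) *if and only if it satisfies* (A).

*Proof.* We first note that a nonnegative nonsingular matrix satisfying (A) also satisfies (B). Indeed, the full rows of a fan are linearly dependent, so Proposition 2.1 applies.

*Necessity.* Suppose (1.5) holds. Any set of rows of $\tilde P$ generates a face $F$ of the simplicial cone $L$. Let $x$ be in the relative interior of $F$, let $u\in\operatorname{span}F$, and take $\varepsilon>0$ so small that $y=x+\varepsilon u\in F$.

The points $x\vee y$ and $x\wedge y$ lie in $L$ and have sum $x+y\in F$, so both lie in $F$. Writing $u^+=u\vee0$, we have $x\vee y=x+\varepsilon u^+$. Thus

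$$u\in\operatorname{span}F\quad\Longrightarrow\quad u^+\in\operatorname{span}F.\tag{2.4}$$

Each row of $\tilde P$ has a positive entry. Applied to a single row, (2.4) therefore shows that the row is nonnegative.

Suppose two rows violate (A) on three columns. Their span projects onto a plane $v^\perp\subset\mathbb R^3$, where the coordinates of $v$ are the three nonzero minors, up to sign. Choose $i\ne j$ with $v_iv_j>0$. Then $u=|v_j|e_i-|v_i|e_j$ lies in this plane and $u^+$ does not, contrary to (2.4).

So $\tilde P$ satisfies (A), and hence (B). Both conditions pass to $P$.

*Sufficiency.* A product of lattices is a lattice, so we may consider a single block, with loop $Q$. Order its $h$ full rows according to the row of $C_d(\gamma)$ that they repeat. Let $h_c$ be the number of them that repeat one of the first $c$ rows. If $w=x^{\rm full}C_h(\gamma)$, then $W_c=w_{h_c}$.

The map $x\mapsto(w,V)$ has a nonnegative square matrix. By (2.1) and (2.2) it is invertible, and it carries the orthant onto the set

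$$w_1\ge\gamma w_h,\qquad w_j\ge w_{j-1}\quad(2\le j\le h),\qquad V_\nu\ge V_\nu^-\quad(\nu\text{ partial}).$$

Each of these inequalities defines a lattice, so their intersection is a lattice. By (2.3), the square matrix contains the columns of the block.

The last assertion of the theorem is the case $r=n$, combined with the opening observation. ∎

## 3. A Dichotomy for Fixed Parameters

**Theorem 3.1.** *Let $q$ be given by* (1.2) *and $D$ by* (1.7).

(a) *If every edge of $D$ has a direction with at most two nonzero coordinates, then for all $k,l\in\mathbb N^n$,*

$$R(k,l)\ge e^{-2}\,[(|k|+1)(|l|+1)]^{-r}.$$

(b) *Otherwise there are $k,l\in\mathbb N^n$ and $\rho<1$ such that $R(Nk,Nl)\le\rho^N$ for all large integers $N$.*

Polytopes of the kind in (a), and their relation to submodularity, were studied by Fujishige, Makino, Takabatake, and Kashiwabara [5]. We give the short argument needed here. The maximization step in its proof is that of Topkis [13].

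*Proof.* For real $k\ge0$ define

$$\Phi(k)=\max_{t\ge0}\,(tP)^ke^{-|t|}.$$

For integer $k$ with $m=|k|$ we claim that

$$\Phi(k)\le M(k)\le e(m+1)^r\,\Phi(k).\tag{3.1}$$

For the lower bound, let $t^*$ be a maximizer and integrate only over $t\ge t^*$, where $(tP)^k\ge(t^*P)^k$.

For the upper bound, homogeneity gives $(tP)^k\le\theta^{-m}e^{\theta|t|}\Phi(k)$ for $0<\theta<1$. Hence $M(k)\le\theta^{-m}(1-\theta)^{-r}\Phi(k)$. Take $\theta=m/(m+1)$; the case $m=0$ is trivial.

(a) By linear programming duality, for $z\ge0$,

$$g(z):=\max_{s\in D}\langle z,s\rangle=\min\{|t|:t\ge0,\ tP\ge z\}.$$

Consequently $\Phi(k)=\max_{z\ge0}H(k,z)$, where $H(k,z)=z^ke^{-g(z)}$.

No edge of $D$ runs from a point $s$ to $s+ae_i+be_j$ with $a,b>0$ and $i\ne j$. For then $s+ae_i$ and $s+be_j$ would be points of $D$ off the edge whose midpoint is on it. So every edge vector has at most one positive coordinate.

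The function $g$ is piecewise linear, and its gradients are vertices of $D$. Along almost every line parallel to $e_i$, the gradient changes by edge vectors $v$ with $v_i>0$ as $z_i$ increases. Then $v_j\le0$ for $j\ne i$, so $\partial g/\partial z_j$ is nonincreasing along the line.

Integration in $z_j$ and continuity show that $e^{-g}$ is TP₂ in every pair of variables. Being positive, it is MTP₂ [7, Proposition 2.1]. Each $z_i^{k_i}$ is TP₂, so $H$ is MTP₂ in $(k,z)$.

If $z,z'$ are maximizers for $k,l$, then

$$\Phi(k)\Phi(l)\le H(k\vee l,z\vee z')\,H(k\wedge l,z\wedge z')\le\Phi(k\vee l)\Phi(k\wedge l).$$

Together with (3.1), this proves (a).

(b) Let $s$ be in the relative interior of an edge whose direction $v$ has at least three nonzero coordinates. Put $J=\{i:s_i>0\}$, and call the row $p_\nu$ *active* if $\langle p_\nu,s\rangle=1$. Let $K\subset\mathbb R_+^J$ be the cone generated by the restrictions to $J$ of the active rows.

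The constraints that are tight at $s$ define the line of the edge. Hence $v$ is supported in $J$, and $K$ spans the hyperplane $v^\perp$ of $\mathbb R^J$. This is not a coordinate hyperplane, so relative interior points of $K$ have all coordinates positive.

Let $k$ be positive on $J$ and zero elsewhere. For $z=tP$ we have $\langle z,s\rangle\le|t|$, with equality exactly when $t$ is supported on the active rows. Maximizing each $z_i^{k_i}e^{-s_iz_i}$ separately gives

$$\Phi(k)\le\Psi(k):=\prod_{i\in J}\Big(\frac{k_i}{es_i}\Big)^{k_i},\tag{3.2}$$

with equality if and only if $(k_i/s_i)_{i\in J}\in K$.

Choose $i\ne j$ with $v_iv_j>0$, and choose $z$ in the relative interior of $K$. For small $\varepsilon>0$, the point $z'=z+\varepsilon(|v_j|e_i-|v_i|e_j)$ is also in the relative interior, whereas $z\vee z'\notin v^\perp$.

Let $k$ and $l$ be the coordinatewise products of $s$ with $z$ and $z'$, extended by zero off $J$. Then (3.2) is an equality at $k$ and $l$ and is strict at $k\vee l$. As $\Psi$ is a product of functions of one variable,

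$$\Delta(k,l):=\frac{\Phi(k\vee l)\Phi(k\wedge l)}{\Phi(k)\Phi(l)}<1.$$

The function $\log\Phi$ is convex, hence continuous, on $(0,\infty)^J$. We may therefore take $k,l$ rational. Since $\Phi(\lambda k)=\lambda^{\lambda|k|}\Phi(k)^\lambda$, we have $\Delta(\lambda k,\lambda l)=\Delta(k,l)^\lambda$, so we may take them integral. By (3.1), $R(Nk,Nl)$ is at most a polynomial in $N$ times $\Delta(k,l)^N$. ∎

*Remark 3.1.* Suppose $s\in D$ has exactly three positive coordinates and exactly two active rows, and that the corresponding $2\times3$ submatrix has no vanishing $2\times2$ minor. Then $s$ lies on an edge whose direction is the cross product of the two rows of this submatrix. Thus case (b) holds.

**Corollary 3.1.** *Let $n\ge3$, and suppose no $2\times2$ minor of $P$ vanishes. Then case* (a) *holds if and only if one row dominates all the others coordinatewise.*

*Proof.* If $p_\nu$ dominates, $D$ is the simplex with vertices $0$ and $e_i/p_{\nu i}$, so (a) holds.

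Otherwise, take a facet of $D$ lying in a hyperplane $\langle p_\nu,s\rangle=1$. It is not the whole nonnegative part of that hyperplane, since then $p_\nu$ would dominate. So it has a face of dimension $n-2\ge1$ on which a second row is active. An edge of this face is orthogonal to both rows. As no minor vanishes, its direction has at least three nonzero coordinates. ∎

**Example 3.1.** Case (a) does not imply exact MTP₂. Let the rows of $4P$ be $(1,0,1)$, $(0,1,1)$, and $(1,1,1)$. The last row dominates, so (a) holds.

Here $4Z=T(1-u_2,1-u_1,1)$, where $T$ is gamma with shape 3 and $(u_1,u_2,u_3)$ is independent of $T$ and uniform on the simplex. Hence

$$R\big((1,0,m),(0,1,m)\big)=\frac{15}{16}\cdot\frac{m+4}{m+3},$$

which is below one for $m>12$.

## 4. Total Positivity for All Stopping Probabilities

We use three standard facts. Products and marginals of MTP₂ functions are MTP₂ [7, Propositions 3.2 and 3.3]. If $f$ is log-concave on $\mathbb R$, then $f(x-y)$ is TP₂ [6]. Marginals of log-concave functions are log-concave [11].

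Fans are not reached by the lattice method, and the next lemma takes its place.

**Lemma 4.1.** *Let $X$ have independent components with log-concave densities, and let $Q$ be a nonnegative matrix with two columns and rank two. Then $XQ$ has a log-concave TP₂ density.*

*Proof.* We first show that if $f$ is log-concave and TP₂ and $c\ge0$, then $f(x,y-cx)$ is TP₂. Fix $x<x'$, $y$, and $h>0$. Put

$$\delta=c(x'-x),\qquad\alpha(u)=f(x,y-cx+u),\qquad\beta(u)=f(x',y-cx+u).$$

We must prove $\alpha(0)\beta(h-\delta)\ge\alpha(h)\beta(-\delta)$, and may assume that the right side is positive. The TP₂ inequality $\alpha(-\delta)\beta(h)\ge\alpha(h)\beta(-\delta)$ then gives $\alpha(-\delta)>0$. Using TP₂ and then log-concavity,

$$\alpha(0)\alpha(-\delta)\beta(h-\delta)\ge\alpha(0)\alpha(h-\delta)\beta(-\delta)\ge\alpha(-\delta)\alpha(h)\beta(-\delta).$$

Division by $\alpha(-\delta)$ proves the claim.

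After a possible interchange of columns, a nonnegative nonsingular $2\times2$ matrix has positive determinant. Gaussian elimination then writes it as a product of two nonnegative shears and a positive diagonal matrix. So every nonnegative nonsingular $2\times2$ matrix preserves the class of log-concave TP₂ densities. This proves the lemma when $Q$ has two rows.

For more rows, discard zero rows and use induction. Let $G$ consist of a row of least slope and a row of greatest slope. Then $Q=Q'G$, where $Q'$ is nonnegative and has $e_1$ and $e_2$ among its rows.

One of these two rows can be deleted without lowering the rank, and the induction hypothesis applies to what remains. Restoring that row convolves the density, in one coordinate, with a log-concave density. This preserves both properties, by the three facts above. Finally apply $G$. ∎

**Theorem 4.1.** *For a nonnegative matrix $P$ with no zero row or column, the following are equivalent.*

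(i) *$P$ satisfies* (A).

(ii) *The density* (1.2) *with rows $c_\nu p_\nu$ is MTP₂ whenever $0<c_\nu<1/|p_\nu|$ for all $\nu$.*

*If $P$ has rank $n$, these are also equivalent to:*

(iii) *$XP$ has an MTP₂ density whenever $X_1,\dots,X_r$ are independent with log-concave densities.*

*Proof.* (i)⇒(iii). Normalize $P$. Different blocks give independent vectors, so consider one block, and form $(W,V)$ from $X$ as in Section 2.

For a fan, $W$ has a log-concave TP₂ density by Lemma 4.1. For a loop, $W=UC_d(\gamma)$, where the $U_c$ are sums of disjoint sets of the $X_\nu$. By (2.1), the density of $W$ is proportional to

$$g_1(w_1-\gamma w_d)\prod_{c=2}^d g_c(w_c-w_{c-1})$$

with log-concave $g_c$. It is therefore log-concave and MTP₂.

By (2.2), the density of $(W,V)$ is that of $W$ multiplied by the TP₂ factors $f_\nu(v_\nu-v_\nu^-)$, where $f_\nu$ is the density of $X_\nu$. It is thus MTP₂. By (2.3), the density of $XP$ is one of its marginals.

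(iii)⇒(ii). Take $X_\nu=c_\nu t_\nu$, and let $f$ be the MTP₂ density of $XP$. Then $z^kf(z)$ is MTP₂ on $\mathbb N^n\times(0,\infty)^n$. Integrate over $z$ and use (1.4).

(i)⇒(ii) *in arbitrary rank.* Adjoin the rows $\varepsilon e_1,\dots,\varepsilon e_n$. This preserves (A) and makes the rank $n$. Apply the preceding steps and let $\varepsilon\to0$ in (1.3).

(ii)⇒(i). Suppose two rows violate (A) on a set $J$ of three columns. Choose small $c_\nu$ so that these two rows have the same sum $\sigma$ over $J$, while all other rows have smaller sums over $J$. Remark 3.1 applies to the point $s$ equal to $1/\sigma$ on $J$ and zero elsewhere. By Theorem 3.1(b), the resulting density is not MTP₂. ∎

**Corollary 4.1.** *For $n=2$, the density* (1.2) *is always TP₂. For $r=2$, it is MTP₂ if and only if* (A) *holds or one row dominates the other.*

*Proof.* For $n=2$, condition (A) is vacuous. Let $r=2$. Condition (A) suffices by Theorem 4.1. If $p_1\ge p_2$, use

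$$M(k)=(|k|+1)!\int_0^1\prod_i\big(p_{2i}+u(p_{1i}-p_{2i})\big)^{k_i}\,du.$$

The factorial is MTP₂, and each factor of the integrand is TP₂ in $(k_i,u)$. So $M$ is MTP₂.

Suppose neither condition holds. Then there are three columns with distinct ratios $p_{1i}/p_{2i}$, including one ratio above 1 and one below 1. Some $s$, positive exactly on these columns, therefore makes both rows active. Remark 3.1 applies. ∎

**Example 4.1.** Let the rows of $5P$ be $(1,1)$, $(1,2)$, and $(1,3)$. The density is TP₂ for all stopping probabilities, yet $P$ violates (B). So augmentability is not necessary even for property (ii) of Theorem 4.1. In rank $n$, the matrices that have this property but are not augmentable are exactly those whose normal form has a fan.

**Example 4.2.** Order 2 in the bivariate statement cannot be raised. Let the rows of $4P$ be $(2,1)$ and $(1,2)$. The density of $Z$ is proportional to $e^{-4(z_1+z_2)/3}$ on the cone $\frac12\le z_2/z_1\le2$. Hence

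$$q(k)=\text{const}\cdot(3/4)^{|k|}\Pr\{\tfrac12\le G_2/G_1\le2\},$$

where the $G_i$ are independent gamma variables with shapes $k_i+1$.

Let $k_1$ and $k_2$ range over $\{4N,6N,9N\}$. By the law of large numbers, the matrix of these probabilities tends to

$$\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},$$

whose determinant is $-1$. So $q$ has negative minors of order 3.

## 5. Sharp Lower Bounds for Arbitrary Parameters

An *exponential needle* is a probability measure on a line segment whose density has an affine logarithm. We use the following consequence of Theorems 1 and 2 of Fradelizi and Guédon [4], which develop the localization method of Lovász and Simonovits [8].

**Localization theorem.** *Let $f,h$ be continuous on a compact convex set $K$. Suppose $h\le0$ wherever $f\ge0$, and $\int h\,d\pi\le0$ for every exponential needle $\pi$ in $K$ with $\int f\,d\pi=0$. Then $\int h\,d\pi\le0$ for every log-concave probability measure $\pi$ on $K$ with $\int f\,d\pi\ge0$.*

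**Lemma 5.1.** *If $(X,Y)$ has a log-concave law on $\mathbb R_+^2$ and $EX=EY=1$, then*

$$E(X+Y)^2\le6\,E(XY).\tag{5.1}$$

*Proof.* By truncation and rescaling, we may suppose that the law is supported in $[0,b]^2$. Take

$$f=x-y,\qquad h=(x-y)^2-2xy-b(x-y).$$

Then $h\le0$ where $f\ge0$, and $(x-y)^2-2xy=(x+y)^2-6xy$. By localization, it suffices to prove (5.1) for needles with equal means. We rescale these means to one.

Parametrize the needle by $u\in[-1,1]$, with density proportional to $e^{\theta u}$ and $\theta\ge0$. Let $\lambda$ and $\sigma^2$ be the mean and variance of $u$. Then $X=1+\alpha(u-\lambda)$ and $Y=1+\beta(u-\lambda)$, where nonnegativity requires

$$-\frac1{1-\lambda}\le\alpha,\beta\le\frac1{1+\lambda}.$$

Inequality (5.1) becomes $\sigma^2(\alpha^2+\beta^2-4\alpha\beta)\le2$. The quadratic is convex in each variable, so its maximum is at a corner, and this maximum is $2(3-\lambda^2)/(1-\lambda^2)^2$. It remains to show that

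$$\sigma^2\le\frac{(1-\lambda^2)^2}{3-\lambda^2}.\tag{5.2}$$

For $\theta=0$ this is an equality. For $\theta>0$,

$$\lambda=\coth\theta-\frac1\theta,\qquad\sigma^2=\frac{d\lambda}{d\theta}=1-\lambda^2-\frac{2\lambda}\theta.$$

Put $\varphi(\lambda)=\lambda(3-\lambda^2)/(1-\lambda^2)$. The left side of (5.2) minus the right side equals $2\lambda(1/\varphi(\lambda)-1/\theta)$. So (5.2) is equivalent to

$$\eta(\theta):=\varphi(\lambda(\theta))-\theta\ge0.$$

Now $\varphi'(\lambda)=(3+\lambda^4)/(1-\lambda^2)^2$. Wherever $\eta<0$, inequality (5.2) is reversed, and so

$$\eta'=\varphi'(\lambda)\sigma^2-1>\frac{3+\lambda^4}{3-\lambda^2}-1>0.$$

Since $\eta(0+)=0$, the function $\eta$ cannot become negative. ∎

*Remark 5.1.* Lemma 5.1 implies $E(XY)\ge\frac23EX\,EY$. For the uniform law on a segment, this is a case of the Grüss–Barnes inequality [1]. The function $\varphi$ is Cohen's approximation [2] to the inverse Langevin function.

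**Lemma 5.2.** *Let $F$ and $G$ be products of $a$ and $b$ linear forms, respectively, all with nonnegative coefficients. Under any log-concave law on $\mathbb R_+^r$,*

$$EF\cdot EG\le2^{a+b+1}E(FG).\tag{5.3}$$

*Proof.* Truncate to a compact convex set, and put $c=EF$. Localization with $f=F-c$ and $h=G\,(c-2^{a+b+1}F)$ reduces (5.3) to the case of a needle.

Let $w$ be the density of the needle, and let $\zeta$ be the midpoint of independent samples $\xi,\xi'$ from it. Then

$$F(\xi)G(\xi')\le2^{a+b}F(\zeta)G(\zeta).$$

By log-concavity and Schwarz's inequality, the density of $\zeta$ at $u$ is

$$2\int w(u-y)w(u+y)\,dy\le2w(u)\int\sqrt{w(u-y)w(u+y)}\,dy\le2w(u).$$

Taking expectations gives (5.3). ∎

**Theorem 5.1.** *For every density* (1.2), *every $k\in\mathbb N^n$ with $|k|=m$, and all $i\ne j$,*

$$R(k+e_i,k+e_j)\ge\kappa_m:=\frac{2(m+3)}{3(m+2)}.\tag{5.4}$$

*Equality holds for $P=P_0$, $k=(0,0,m)$, and $\{i,j\}=\{1,2\}$. Furthermore, for all $k,l\in\mathbb N^n$,*

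$$R(k,l)\ge2^{-|k-l|-1}.\tag{5.5}$$

*For $P_0$, no bound $R(k,l)\ge c\,\beta^{-|k-l|}$ with $c>0$ and $0<\beta<2$ holds for all $k,l$.*

*Proof.* Let $E_k$ denote expectation under the log-concave density $(tP)^ke^{-|t|}/M(k)$ on $\mathbb R_+^r$. By (1.4), inequality (5.4) says that

$$E_k(Z_iZ_j)\ge\kappa_m\,E_kZ_i\,E_kZ_j.$$

Since $P\ge0$, it suffices by bilinearity to prove

$$E_k(t_\mu t_\nu)\ge\kappa_m\,E_kt_\mu\,E_kt_\nu\qquad\text{for all }\mu,\nu.\tag{5.6}$$

For $\mu=\nu$ this follows from $\kappa_m\le1$. For $\mu\ne\nu$, put $a=1/E_kt_\mu$, $b=1/E_kt_\nu$, and $S=at_\mu+bt_\nu$. Then $E_kS=2$.

The polynomial $(tP)^k$ is homogeneous of degree $m$ with nonnegative coefficients. The law under consideration is therefore a mixture, over $N\in\mathbb N^r$ with $|N|=m$, of laws under which the components of $t$ are independent gamma variables with shapes $N_1+1,\dots,N_r+1$. By Schwarz's inequality,

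$$\operatorname{Var}(S\mid N)=a^2(N_\mu+1)+b^2(N_\nu+1)\ge\frac{[E(S\mid N)]^2}{N_\mu+N_\nu+2}\ge\frac{[E(S\mid N)]^2}{m+2}.$$

Averaging over $N$ and using Jensen's inequality gives $E_kS^2\ge4(m+3)/(m+2)$. Lemma 5.1, applied to $(at_\mu,bt_\nu)$, now yields

$$ab\,E_k(t_\mu t_\nu)\ge\tfrac16E_kS^2\ge\kappa_m,$$

which is (5.6).

For (5.5), put $h=k\wedge l$, $F=Z^{k-h}$, and $G=Z^{l-h}$. Then $R(k,l)=E_h(FG)/(E_hF\,E_hG)$, and the degrees of $F$ and $G$ add up to $|k-l|$. Apply Lemma 5.2.

For the assertions about $P_0$, the beta integral gives, for integers $a,b,m\ge0$,

$$M(a,b,m)=2^{-a-b}3^{-m}\,\frac{a!\,b!\,(a+b+m+1)!}{(a+b+1)!}.$$

Hence

$$R\big((a,0,m),(0,a,m)\big)=\frac{((a+1)!)^2}{(2a+1)!}\cdot\frac{(2a+m+1)!\,(m+1)!}{((a+m+1)!)^2}.$$

For $a=1$ this is $\kappa_m$. For general $a$, the second factor tends to one as $m\to\infty$. The first factor is at most $(a+1)^24^{-a}$, because $\binom{2a}a\ge4^a/(2a+1)$. The two points are at distance $2a$, so letting $a\to\infty$ excludes every $\beta<2$. ∎

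The theorem determines exactly which weights on the total count restore MTP₂ for the whole family.

**Corollary 5.1.** *Let $w$ be a positive sequence. The function $w(|k|)q(k)$ is MTP₂ for every density* (1.2), *in every dimension, if and only if*

$$\frac{w(m)w(m+2)}{w(m+1)^2}\ge\frac{3(m+2)}{2(m+3)},\qquad m=0,1,2,\dots.$$

*Proof.* A positive function on $\mathbb N^n$ is MTP₂ if and only if (1.1) holds for all pairs $k+e_i,\ k+e_j$. This follows by telescoping and [7, Proposition 2.1]. Apply (5.4) and its case of equality. ∎
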